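# Source-Channel Separation with Finitely Many Decoder Rounds over Broadcast and Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless transmission of a discrete memoryless source to receivers with side information is considered. Running a channel decoder and then a source decoder is known to be suboptimal for this problem, yet separate decoders are optimal if they can hand decisions back and forth without limit. This paper asks what is achievable with $t$ rounds of reliable decisions. For every two-receiver discrete memoryless broadcast channel, every side information distribution and every $t$, the $t$-round source-channel capacity is found in single-letter form. When some optimal input distribution for joint decoding has full support, the gap to joint decoding obeys a dichotomy: it is of order exactly $1/t$ for an explicit class of models, and exponentially small for all others. Two achievability results extend the picture: i) for any number of broadcast receivers the relative gap is at most $12G/t$, where $G$ counts the dyadic intervals occupied by the receivers' conditional entropies; and ii) in a relay network with $N$ decoding terminals, separate decoders reach the decode-and-forward rate up to a relative loss $O(N^2/t)$, with a delay of $O(N^2)$ blocks.

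## I. Introduction

Suppose that a source is broadcast to receivers that differ both in their channels and in their side information. Tuncel [2] found the largest number of source samples per channel use that can be delivered losslessly. His decoder tests the channel output and the side information jointly. For two receivers he also found the best rate of stand-alone source and channel codes, which can be strictly smaller.

Gündüz, Erkip, Goldsmith and Poor [1], extending [3], obtained the joint decoding rate in a second way, as a special case of a decode-and-forward (DF) scheme for relay networks. Their backward decoding scheme uses explicit binning and *separate* source and channel decoders. This is consistent with [2] because the two decoders take turns. The channel decoder finds a bin index, the source decoder recovers a source block, and other bin indices of that block return to the channel decoder. The optimal rate is approached as the number of turns grows.

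The two results are thus the ends of a scale, and the resource along it is the number of exchanges inside a receiver. We ask what $t$ exchanges can achieve. The only restriction we impose is that the exchanged messages be reliable decisions: with high probability they are determined by the source sequence. Their sizes, the encoder and the decoding maps are arbitrary.

Our main result is a single-letter formula for the $t$-round capacity with two receivers. It requires no degradedness assumption. The formula gives a closed form for erasure models, and shows that finitely many rounds never suffice in binary symmetric models where the receiver with the better side information has the worse channel. Under a full-support assumption, which is automatic for binary inputs, it also shows that a gap $\epsilon$ to joint decoding takes either $\Theta(1/\epsilon)$ or $O(\log(1/\epsilon))$ rounds, and it identifies which case occurs. We then give achievable rates for many receivers and for relay networks. In the latter, the loss of order $t^{-1/K}$ incurred by nested backward decoding with $K$ relays is reduced to $O(K^2/t)$.

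To our knowledge the finite-round problem has not been posed before, but several lines of work are related. Formulas with auxiliary variables indexed by rounds are familiar from interactive source coding [4], [5], where the cost is the number of bits exchanged. Sason and Wiechman [6] proved $\Omega(1/\epsilon)$ bounds on message-passing iterations for graph ensembles on the erasure channel. Wang *et al.* [7] showed that finite rate splitting of random codes falls short of simultaneous decoding on interference channels, and closed the gap by staggering layers over blocks. These converses concern particular code families, whereas ours covers all codes.

Our constructions use layered Wyner–Ziv coding [8], superposition coding [9], staggering as in [7], and the forwarding of bin indices as in [10]. A sliding-window relay scheme with explicit binning appears in [11]. Nested chaining similar to that of [1] is used for compression with several side informations in [12].

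Section II defines the model and Section III works through an example. Section IV contains the two-receiver results, and Section V treats larger networks. Section VI concludes. The longer proofs are in the Appendices.

All alphabets are finite and logarithms are binary. We write $Y_k^i=(Y_{k,1},\dots,Y_{k,i})$ and $Y_{k,i}^n=(Y_{k,i},\dots,Y_{k,n})$. Typicality is robust typicality, and we use the standard covering, packing and conditional typicality lemmas of [13].

## II. Problem Setup

Terminal $T_0$ observes $S_0^m$, and terminal $T_k$, $1\le k\le L$, observes $S_k^m$. The samples are i.i.d. with distribution $p(s_0,\dots,s_L)$. The terminals are connected by a memoryless channel $p(y_1,\dots,y_L|x_0,\dots,x_L)$, and some of them are destinations. We write $S=S_0$ and
$$H_k=H(S|S_k),$$
and assume $H_k>0$ for $k\ge1$. Each $T_k$, $k\ge 1$, is split into a *channel decoder*, which sees $Y_k$, and a *source decoder*, which sees $S_k^m$.

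**Definition 1.** A $t$-round $(m,n)$ code consists of the following.

1. An encoder $X_0^n=f(S^m)$.
2. For each $k\ge1$, a sequence of $t$ rounds held at prescribed times. In round $j$ the channel decoder sends a message $\hat D_{k,j}$, and the source decoder replies with $\hat E_{k,j}$. Each message is a function of its sender's observations so far and of the earlier messages at $T_k$.
3. Relay maps, which compute each input of $T_k$ from its past channel outputs and the messages already exchanged at $T_k$.
4. Nominal values $D_{k,j}$ and $E_{k,j}$, which are functions of $S^m$, with $E_{k,t}=S^m$ at each destination.

An error occurs if any message differs from its nominal value.

**Definition 2.** A rate $r$ is achievable in $t$ rounds if there are $t$-round codes with $m/n\ge r$ and error probability $P_e\to0$ as $m,n\to\infty$. The supremum of such rates is the *$t$-round source-channel capacity* $r_t$.

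Bin indices, codewords, quantized sources and source blocks are all admissible messages. Likelihoods and lists that vary with the noise are not. Some such restriction is needed, since otherwise the channel decoder could simply pass on $Y_k^n$. Randomized codes gain nothing, because their seed can be fixed.

In a *broadcast channel* only $T_0$ has an input, written $X$, and all other terminals are destinations. With unrestricted decoders the capacity is [2]
$$r^*=\max_{p(x)}\min_k \frac{I(X;Y_k)}{H_k}. \tag{1}$$
Hence $r_1\le r_2\le\dots\le r^*$. We assume $r^*>0$.

## III. An Erasure Example: What a Second Round Buys

Let $S$ be a uniform bit. Receiver $T_1$ sees the source through an erasure channel and the binary input $X$ through another, both with erasure probability $1/2$. Receiver $T_2$ sees $X$ perfectly and has no side information. Then $r^*=1$. In this section we ignore $o(m)$ terms.

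A source block can be described by two strings of half its length: a bin index $F$, which suffices for $T_1$, and a remainder $K$. With one round, we send $F$ at rate $1/2$ and $K$ at rate $1$. This takes $3m/2$ channel uses, so the rate is $2/3$.

With two rounds, cut the source into halves, described by $(F_1,K_1)$ and $(F_2,K_2)$. Send $F_1$ in $m/2$ channel uses, the pair $(K_1,F_2)$ in $m/2$ uses, and $K_2$ in $m/4$ uses. The middle codeword has rate $1$, which is too high for $T_1$. After the first round, however, its source decoder supplies $K_1$, and the remaining rate is $1/2$. The overall rate is now $4/5$.

With $t$ pieces the same scheme gives $2t/(2t+1)$, and Corollary 1 below shows that no $t$-round code does better. In a general model, each round should instead refine a quantization of the source and uncover one more superposition layer of the channel code.

## IV. Main Results

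Throughout this section there are two broadcast receivers, numbered so that $H_1\le H_2$.

**Theorem 1.** *The capacity $r_t$ is the largest $r$ for which there exist $p(x)$ and Markov chains*
$$U_1\to\dots\to U_t\to X\to(Y_1,Y_2),\qquad V_1\to\dots\to V_{t-1}\to S\to(S_1,S_2)$$
*such that, with $V_0$ constant and $V_t=S$, the following hold for $j=1,\dots,t$:*
$$r\,I(V_j;S|S_1)\le I(U_j;Y_1), \tag{2}$$
$$r\,[I(V_{j-1};S|S_1)+H(S|V_{j-1},S_2)]\le I(U_j;Y_1)+I(X;Y_2|U_j), \tag{3}$$
$$r\,H_2\le I(X;Y_2). \tag{4}$$
*It suffices to take $|\mathcal U_j|\le(|\mathcal X|+2t)^j$ and $|\mathcal V_j|\le(|\mathcal S|+2t)^j$. The value is unchanged if $T_2$ is limited to one round, or if $T_2$ may use an unrestricted decoder.*

Achievability is proved in Appendix A and the converse in Appendix B.

For $t=1$ the conditions say that a common rate $rH_1$ and a total rate $rH_2$ lie in the Körner–Marton region for degraded message sets [9]. This is Tuncel's rate for stand-alone codes. For larger $t$, the cost of taking turns appears in the index lag of (3): channel layer $j$ can only be helped by source layer $j-1$. The size of that help is
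$$H_2-I(V;S|S_1)-H(S|V,S_2)=I(V;S_1)-I(V;S_2), \tag{5}$$
the expression familiar from secret key generation [14]. It counts the bits that $T_1$ obtains for free and that $T_2$ still needs.

A useful choice of auxiliaries is the *erasure chain* with fractions $u_1\le\dots\le u_t$ in $[0,1]$. Draw an independent $\Theta$ uniformly from $[0,1]$, and let $U_j$ reveal $\Theta$, together with $X$ when $\Theta\le u_j$. Only finitely many thresholds occur, so $\Theta$ can be quantized. Then
$$I(U_j;Y_1)=u_jI(X;Y_1),\qquad I(X;Y_2|U_j)=(1-u_j)I(X;Y_2).$$
An erasure chain for $S$ with fractions $v_j$ likewise gives $I(V_j;S|S_1)=v_jH_1$ and $H(S|V_j,S_2)=(1-v_j)H_2$.

**Corollary 1.** *Let $S$ be a uniform bit, and let $S_k$ be $S$ erased with probability $H_k$. Let $Y_k$ be the output of a binary erasure channel of capacity $C_k$. If $H_1<H_2$ and $C_1<C_2$, then*
$$\frac1{r_t}=\frac{H_2}{C_2}+\frac{H_2-H_1}{C_2(\theta+\theta^2+\dots+\theta^t)},\qquad \theta=\frac{C_1(H_2-H_1)}{H_1(C_2-C_1)}. \tag{6}$$

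*Proof.* Put $u_j=I(U_j;X)$ and $v_j=I(V_j;S)$. Conditions (2) and (3) become
$$rH_1v_j\le C_1u_j,\qquad rH_2-r(H_2-H_1)v_{j-1}\le C_2H(X)-(C_2-C_1)u_j .$$
Eliminating $u_j$ and using $H(X)\le1$ gives
$$v_j\le\theta(v_{j-1}+\xi),\qquad \xi=\frac{C_2-rH_2}{r(H_2-H_1)}.$$
Since $v_0=0$ and $v_t=1$, we get $\xi(\theta+\dots+\theta^t)\ge1$, which is the required upper bound on $r$.

At the rate (6), a uniform input and erasure chains make every step an equality, and (4) holds. It remains to check that $u_t=rH_1/C_1\le1$. This follows from
$$\frac{H_1}{C_1}=\frac{H_2}{C_2}+\frac{H_2-H_1}{C_2}\Big(\frac1\theta-1\Big),\qquad \frac1{\theta+\dots+\theta^t}\ge\frac1\theta-1. \qquad\blacksquare$$

The gap $r^*-r_t$ in (6) has order $1/t$ when $\theta=1$, and order $\min(\theta,1/\theta)^t$ otherwise. The next theorem shows that this behavior is general. Put $\rho=H_1/H_2$ and $C_k=\max_{p(x)}I(X;Y_k)$.

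**Definition 3.** A model is *critical* if $\rho<1$ and

- (C1) $C_1=\rho C_2$;
- (C2) $I(X;Y_1)\ge\rho I(X;Y_2)$ for every $p(x)$;
- (C3) $H(S|V,S_1)\le\rho H(S|V,S_2)$ for every $V\to S\to(S_1,S_2)$.

**Theorem 2.** *Every two-receiver model satisfies*
$$r_t\ge\frac{t}{t+1-\rho}\,r^*. \tag{7}$$
*If the model is critical, equality holds for every $t$. If it is not critical, and (1) is attained by an input distribution of full support, then $r^*-r_t=O(e^{-\alpha t})$ for some $\alpha>0$.*

The proof is in Appendix C. Critical models are therefore the worst case for every number of rounds at once. Even when convergence is fast, the limit need not be reached.

**Corollary 2.** *Let $S$ be a uniform bit. Let $S_k$ and $Y_k$ be obtained from $S$ and $X$ through binary symmetric channels with crossover probabilities $\alpha_k$ and $\beta_k$, respectively. If $0<\alpha_1<\alpha_2\le\frac12$ and $0\le\beta_2<\beta_1<\frac12$, then $r_t<r^*$ for every $t$.*

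*Proof.* Conditions (2)–(4) depend only on marginals, so we may assume $X\to Y_2\to Y_1$ and $S\to S_1\to S_2$, with binary symmetric links. We use the strong data processing inequality [15]: if $W\to Z\to Z'$ and the last link is binary symmetric with crossover probability $\delta$, then $I(W;Z')\le(1-2\delta)^2I(W;Z)$.

Suppose (2)–(4) hold at $r=r^*$. By (4) and by (2) with $j=t$, the input attains (1). Hence $I(X;Y_k)=rH_k$ for some $k$.

Let $k=2$. If $V_{j-1}$ is independent of $S$, then (3) gives $I(U_j;Y_2)\le I(U_j;Y_1)$, so both vanish. Now (2) gives $I(V_j;S)=I(V_j;S_1)$, so $V_j$ is independent of $S$. Induction from $V_0$ contradicts $V_t=S$.

Let $k=1$. If $V_j$ determines $S$, then (2) gives $I(X;Y_1|U_j)=0$, so $U_j$ determines $X$. Now (3) gives $I(S;S_1|V_{j-1})\le I(S;S_2|V_{j-1})$. Both terms must vanish, so $V_{j-1}$ determines $S$. Induction from $V_t$ contradicts the constancy of $V_0$. $\blacksquare$

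## V. Extension to Many Receivers and Relay Networks

The order $1/t$, which Theorem 2 shows to be unavoidable in general, is also achievable in larger networks. For broadcast channels the constant can be controlled by the spread of the conditional entropies alone.

**Theorem 3.** *For a broadcast channel with any number of receivers, let $G$ be the number of distinct values of $\lfloor\log H_k\rfloor$. Then*
$$r_t\ge\frac{t}{t+12G}\,r^*.$$

The proof, in Appendix D, places source blocks on a grid, as the nested scheme of [1] implicitly does. Our grid has one axis per binary digit of the rates, instead of one per receiver, and less significant digits get shorter axes.

Now consider a general relay-broadcast network. Choose $N$ terminals, including all destinations, and relabel them $T_1,\dots,T_N$ in decoding order. Let $X_N$ denote the input of $T_N$ together with the inputs of all terminals not chosen. For an input distribution $p(x_0,\dots,x_N)$, the DF rate of [1, Theorem 3] is
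$$r_{\rm DF}=\min_{1\le i\le N}\frac{I(X_0,\dots,X_{i-1};Y_i|X_i,\dots,X_N)}{H_i}.$$

**Theorem 4.** *Let $J=N(N+1)/2$. For every decoding order and input distribution,*
$$r_t\ge\frac{t}{t+J-1}\,r_{\rm DF}.$$
*The code uses explicit binning and decodes the source blocks in forward order. Each source block is recovered within $J$ channel blocks of the start of its transmission.*

The proof is in Appendix E. For comparison, with two relays ($N=3$) the backward scheme of [1] sends $B^2$ source blocks in $(B+1)^2$ channel blocks, and its first relay uses $t=B^2$ rounds. Its relative loss is about $2/\sqrt t$, against $5/(t+5)$ here. With $K$ relays, nesting gives a loss of order $t^{-1/K}$. For a single relay the backward scheme has the better constant, but its delay grows with $t$.

## VI. Conclusion

We have measured the distance between separate and joint decoding by the number of reliable exchanges between the two decoders. For two broadcast receivers the capacity is determined at every number of rounds. Under a full-support assumption it converges to the joint decoding capacity either at order $1/t$ or at least exponentially fast. For more receivers, and for relay networks, we have given achievable rates only. Exact formulas in those cases remain open, as does the question of whether the factor $G$ in Theorem 3 can be removed.

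## Appendix A. Proof of Theorem 1: Achievability

Suppose (2)–(4) hold with $r>0$. Let $U_0$ be constant, and define
$$a_j=I(V_j;S|S_1),\quad \kappa_j=I(V_j;S_1)-I(V_j;S_2),\quad c_j=I(U_j;Y_1),\quad g_j=I(X;Y_2|U_j).$$
Thus $\kappa_0=0$, $\kappa_t=H_2-H_1$ and $a_t=H_1$. By (5), condition (3) reads $r(H_2-\kappa_{j-1})\le c_j+g_j$.

*Preparation:* We modify the auxiliaries in three steps.

First, for each $j<t$, replace $V_j$ by $V_{i(j)}$, where $i(j)$ is the smallest maximizer of $\kappa_i$ over $0\le i\le j$. Since $i(j)$ is nondecreasing, the Markov chain is preserved. No $a_j$ increases and no $\kappa_j$ decreases, so the conditions still hold. Now the numbers $e_j=\min(\kappa_j,\kappa_t)$ are nondecreasing, from $e_0=0$ to $e_t=H_2-H_1$.

Second, replace $U_j$ by $X$ for all $j\ge1$ with $e_{j-1}=\kappa_t$. These indices form a final segment, and for them $c_j=I(X;Y_1)\ge rH_1=r(H_2-e_{j-1})$. Hence $r(H_2-e_{j-1})\le c_j+g_j$ for all $j\ge1$.

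Third, adjoin to all of $U_1,\dots,U_t$ one common copy of $X$, erased with probability $1-\eta$. This changes $c_j$ to $(1-\eta)c_j+\eta I(X;Y_1)>0$ and $g_j$ to $(1-\eta)g_j$. After lowering $r$ by an arbitrarily small amount and taking $\eta$ small enough, we have, for $1\le j\le t$,
$$ra_j<c_j,\qquad r(H_2-e_{j-1})<c_j+g_j,\qquad rH_2<g_0. \tag{8}$$

We may assume that each $U_j$, and each $V_j$ with $j<t$, includes its predecessors. Let $m=\lceil rn\rceil$. Fix a small $\delta>0$, and take $\delta'>0$ and the typicality tolerances small compared with $\delta$.

*Source code generation:* Build a tree of depth $t$. A node at depth $j-1$ has $\lceil2^{m(I(V_j;S|V_{j-1})+\delta')}\rceil$ children. Given the parent's word, each child independently receives a word $v_j^m$ drawn letter by letter from $p(v_j|v_{j-1})$. Each node at depth $j$ also receives two independent uniform labels:

- $F_j$, of $\lceil m(a_j-a_{j-1}+\delta)\rceil$ bits;
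- $K_j$, of $\lceil m(e_j-e_{j-1})\rceil$ bits.

*Source encoding:* Starting at the root, the encoder repeatedly moves to the first child whose word is jointly typical with $S^m$ and the preceding words. If there is none, it takes the first child. By the covering lemma, all steps succeed with probability tending to one. Since $V_t=S$, the word at the leaf then equals $S^m$. The labels along the path form the string
$$W=(F_1,\dots,F_t,\;K_t,\dots,K_1),$$
of length $\ell=m(H_2+t\delta)+O(1)$. At $T_1$, the channel decoder will uncover $W$ from the left and the source decoder from the right.

*Channel code generation:* Fix $\lambda<1$ and put $p_j=\sum_{i=1}^j\lfloor\lambda n(c_i-c_{i-1})\rfloor$. For $1\le j\le t$, let $P_j$ be the set consisting of the first $\min(p_j,\ell)$ positions of $W$ and the positions of $K_1,\dots,K_{j-1}$. Let $P_0$ be empty, let $P_{t+1}$ contain all positions, and put $U_{t+1}=X$.

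For $j=1,\dots,t+1$ and each value of $W_{P_j}$, draw a word $u_j^n(W_{P_j})$ from $p(u_j|u_{j-1})$, superposed on $u_{j-1}^n(W_{P_{j-1}})$. The encoder sends $x^n(W)=u_{t+1}^n(W)$.

By (8), for $\lambda$ near $1$, $\delta$ small and $n$ large, we have:

- (P1) $P_j$ contains the positions of $F_1,\dots,F_j$.
- (P2) For $0\le j\le t$, the number $\ell-|P_j|$ is either zero or at most $n(g_j-\delta)$.

*Decoding at $T_1$:* Before round $j$, the channel decoder knows $W_{P_{j-1}}$ and $K_1,\dots,K_{j-1}$. The number of unknown bits of $W_{P_j}$ is therefore at most
$$p_j-p_{j-1}\le\lambda nI(U_j;Y_1|U_{j-1}).$$
It recovers them by the packing lemma and passes on $W_{P_j}$, which contains $F_j$ by (P1).

The source decoder knows the true node at depth $j-1$. It looks for a child with label $F_j$ that is jointly typical with $S_1^m$ and the preceding words. Since
$$I(V_j;S|V_{j-1})-I(V_j;S_1|V_{j-1})=a_j-a_{j-1},$$
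the expected number of typical children is at most $2^{m(a_j-a_{j-1}+\delta/2)}$. The labels are independent of the words, so a wrong child passes with probability at most $2^{-m\delta/2}$. The true child passes with probability tending to one, by conditional typicality. The source decoder returns $K_j$, or the word at the leaf when $j=t$.

*Decoding at $T_2$:* The channel decoder looks for the string whose channel words are jointly typical with $Y_2^n$. Fewer than $2^{\ell-|P_j|}$ strings agree with $W$ on $P_j$ but not on $P_{j+1}$. Each passes with probability at most $2^{-n(g_j-\delta/2)}$. By (P2), $W$ is recovered.

The source decoder looks for a path with labels $W$ that is jointly typical with $S_2^m$. Consider wrong paths whose last node in common with the true path has depth $j<t$. Given the true path down to depth $j$, the subtree below it is independent of $(S^m,S_2^m)$. This subtree has at most $2^{m(H(S|V_j)+t\delta')+t}$ leaves, each with a word distributed according to $\prod p(s|v_j)$. The expected number of its paths that are typical with $S_2^m$ is thus at most $2^{m(H(S|V_j,S_2)+\delta/2)}$.

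Each of the wrong paths under consideration matches the labels below depth $j$ with probability at most
$$2^{-m(H_2-a_j-e_j+\delta)}\le2^{-m(H(S|V_j,S_2)+\delta)},$$
where we used $e_j\le\kappa_j$ and (5). So $T_2$ recovers $S^m$ in one round.

The error probability averaged over the codebooks tends to zero. For fixed codebooks, the correct value of every message is a function of $S^m$, as Definition 1 requires. $\blacksquare$

## Appendix B. Proof of Theorem 1: Converse

We need the following form of the Csiszár sum identity [13].

**Lemma 1.** *Let $W\to Z^n\to(Z_1^n,Z_2^n)$, where the second link is a memoryless channel. Let $Q$ be an independent uniform index, let $(Z,Z_1,Z_2)$ be the $Q$-th letters, and put $W'=(Q,W,Z_1^{Q-1},Z_{2,Q+1}^n)$. Then $W'\to Z\to(Z_1,Z_2)$, and*
$$I(Z^n;Z_2^n|W)-I(Z^n;Z_1^n|W)=n\,[I(Z;Z_2|W')-I(Z;Z_1|W')].$$

*Proof.* The Markov chain follows from memorylessness. Summing $H(Z_1^{i-1},Z_{2,i}^n|W)-H(Z_1^i,Z_{2,i+1}^n|W)$ over $i$ gives
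$$H(Z_2^n|W)-H(Z_1^n|W)=n[H(Z_2|W')-H(Z_1|W')].$$
The claim follows because $H(Z_k^n|Z^n,W)=nH(Z_k|Z,W')$. $\blacksquare$

Consider codes with $m/n\ge r$ and $P_e\to0$, in which $T_1$ uses $t$ rounds and $T_2$ is unrestricted. Fano's inequality gives
$$mH_2\le I(X^n;Y_2^n)+1+P_e\,m\log|\mathcal S|. \tag{9}$$
In particular $m=O(n)$.

*Multi-letter bounds:* Let $D_j,E_j$ be the nominal messages at $T_1$. Put
$$A_j=(D_1,E_1,\dots,D_j,E_j),\qquad B_j=(A_{j-1},D_j),\qquad d_j=H(D_j|A_{j-1}),$$
with $A_0$ constant. Each nominal message takes at most $|\mathcal S|^m$ values. When no error occurs, it is obtained by applying the decoder's map to the nominal history. Hence, by Fano's inequality,
$$H(D_j|A_{j-1},Y_1^n)=o(n),\qquad H(E_j|B_j,S_1^m)=o(n).$$
With the chain rule, these give
$$\sum_{i\le j}d_i\le\sum_{i\le j}I(D_i;Y_1^n|A_{i-1})+o(n)\le I(B_j;Y_1^n)+o(n), \tag{10}$$
$$I(A_j;S^m|S_1^m)=H(A_j|S_1^m)\le\sum_{i\le j}d_i+o(n). \tag{11}$$
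Reliable decoding at $T_2$ gives
$$\begin{aligned}H(S^m|A_{j-1},S_2^m)&\le d_j+H(S^m|B_j,S_2^m)\\&\le d_j+I(S^m;Y_2^n|B_j,S_2^m)+o(n)\\&\le d_j+I(X^n;Y_2^n|B_j)+o(n).\end{aligned} \tag{12}$$
From (10) and (11),
$$I(A_j;S^m|S_1^m)\le I(B_j;Y_1^n)+o(n). \tag{13}$$
Adding (11) at index $j-1$ to (12), and then applying (10), we get
$$I(A_{j-1};S^m|S_1^m)+H(S^m|A_{j-1},S_2^m)\le I(B_j;Y_1^n)+I(X^n;Y_2^n|B_j)+o(n). \tag{14}$$

*Single-letter bounds:* Let $Q$ and $R$ be independent uniform indices of a channel use and a source sample. Let the single-letter variables be the letters at these indices, and set
$$U_j=(Q,B_j,Y_1^{Q-1},Y_{2,Q+1}^n)\quad(1\le j\le t),$$
$$V_j=(R,A_j,S_1^{R-1},S_{2,R+1}^m)\quad(1\le j<t).$$
Both families are nested, so by Lemma 1 they form the required Markov chains.

On the channel side, the chain rule gives $I(B_j;Y_1^n)\le nI(U_j;Y_1)$ and $I(X^n;Y_k^n)\le nI(X;Y_k)$. By Lemma 1,
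$$\begin{aligned}I(B_j;Y_1^n)+I(X^n;Y_2^n|B_j)&=I(X^n;Y_1^n)+I(X^n;Y_2^n|B_j)-I(X^n;Y_1^n|B_j)\\&\le n[I(X;Y_1)+I(X;Y_2|U_j)-I(X;Y_1|U_j)]\\&=n[I(U_j;Y_1)+I(X;Y_2|U_j)].\end{aligned}$$

On the source side, $S_{2,i+1}^m$ is independent of $S^m$ given $(S_{0,i+1}^m,S_1^m)$. Therefore
$$H(S^m|A_j,S_1^m)=\sum_iH(S_{0,i}|A_j,S_{0,i+1}^m,S_1^m,S_{2,i+1}^m)\le mH(S|V_j,S_1).$$
Equivalently, $I(A_j;S^m|S_1^m)\ge mI(V_j;S|S_1)$. This also holds for $j=t$ with $V_t=S$, since $A_t$ contains $S^m$. By Lemma 1 again,
$$\begin{aligned}I(A_j;S^m|S_1^m)+H(S^m|A_j,S_2^m)&=mH_1+I(S^m;S_1^m|A_j)-I(S^m;S_2^m|A_j)\\&=m[I(V_j;S|S_1)+H(S|V_j,S_2)],\end{aligned}$$
which also holds for $j=0$ with $V_0$ constant. Substituting into (13), (14) and (9) yields (2), (3) and (4) up to $o(1)$.

*Cardinalities and limit:* Write $U_j=(U_1',\dots,U_j')$ and process $j=1,\dots,t$ in order. For each value of $U_{j-1}$, Carathéodory's theorem lets us reweight $U_j'$ onto at most $|\mathcal X|+2t$ values. This can be done while preserving the conditional distribution of $X$ and the conditional values of $I(X;Y_k|U_i)$ for $k=1,2$ and $i\ge j$. All right-hand sides of (2)–(4) are then unchanged.

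The same argument applies to the $V_j$, with the quantities $H(S|V_i,S_k)$. The admissible distributions now form a compact set. A convergent subsequence removes the $o(1)$ terms, and compactness also shows that a largest feasible $r$ exists. $\blacksquare$

## Appendix C. Proof of Theorem 2

Let $p$ attain (1), and let $I_k=I(X;Y_k)$ under $p$. Then $I_k\ge r^*H_k$.

*The general bound:* Let $r$ be the right side of (7). Take erasure chains with $v_j=j/t$ and $u_j=rj/(r^*t)$. Conditions (2) and (4) are immediate. The left side of (3) is $rH_2-r(H_2-H_1)(j-1)/t$, and its right side is at least $r^*H_2-r(H_2-H_1)j/t$. These two expressions are equal by the choice of $r$. This proves (7). If $\rho=1$ it gives $r_t=r^*$, so we assume $\rho<1$ from now on.

*Critical models:* By (C2), $r^*=C_2/H_2$. Take any auxiliaries satisfying (2)–(4), and define $a_j,c_j,g_j$ as in Appendix A. Applying (C2) conditionally on $U_j$, and then (C1), gives
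$$g_j\le I(X;Y_1|U_j)/\rho\le C_2-c_j/\rho.$$
By (C3), $H(S|V_{j-1},S_2)\ge H_2-a_{j-1}/\rho$. Insert both bounds in (3) and use $c_j\ge ra_j$ to obtain
$$r(1/\rho-1)(a_j-a_{j-1})\le H_2(r^*-r).$$
Summing over $j$, with $a_0=0$ and $a_t=H_1$, gives $r(1-\rho)\le t(r^*-r)$. This is the reverse of (7).

*Noncritical models:* Now let $p$ have full support. We construct nested families $V(z)$ and $U(z)$, $0\le z\le1$, with
$$I(V(z);S|S_1)=zH_1,\qquad I(U(z);Y_1)=zr^*H_1.$$
Here $V(0)$ is independent of $S$ and $V(1)$ determines $S$. The functions
$$h(z)=H(S|V(z),S_2),\qquad g(z)=I(X;Y_2|U(z))/r^*$$
will be continuous and piecewise linear, and for some $\gamma>0$ they will satisfy
$$g(z)-h(z)\ge\gamma z(1-z). \tag{15}$$
Erasure chains give $h(z)=H_2(1-z)$ and $g(z)=(I_2/r^*)(1-\beta z)$, where $\beta=r^*H_1/I_1\le1$. We use them unless stated otherwise.

*Case 1: $I_k>r^*H_k$ for some $k$.* Then
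$$g(z)-h(z)=(I_2/r^*-H_2)(1-\beta z)+H_2(1-\beta)z,$$
which implies (15). In the remaining cases $I_k=r^*H_k$ for both $k$, so erasure chains give $g(z)=h(z)=H_2(1-z)$.

*Case 2: (C3) fails for some $V$.* Replace $V$ by an equal time sharing of a constant, $V$ and $S$. The violation persists, and now $z'=I(V;S|S_1)/H_1$ lies in $(0,1)$. The violation says that $H(S|V,S_2)<H_2(1-z')$.

Use the threshold construction of an erasure chain to pass from a constant to $V$, and then from $V$ to $(V,S)$. The resulting $h$ is linear on $[0,z']$ and on $[z',1]$. It agrees with $H_2(1-z)$ at $0$ and $1$ and is strictly smaller at $z'$. This gives (15).

*Case 3: (C2) fails at some input distribution $q$.* Since $p$ has full support, it is a mixture of $q$, with positive weight, and point masses. Let $U$ name the component. Then $I(X;Y_2|U)>I(X;Y_1|U)/\rho$. The construction of Case 2, applied to $U$ and $X$, gives a $g$ with two linear pieces that exceeds $H_2(1-z)$ at its interior breakpoint. Again (15) holds.

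These cases are exhaustive. Otherwise (C2) and (C3) hold and $I_k=r^*H_k$ for both $k$. Then $r^*=C_2/H_2$, so $p$ maximizes $I(X;Y_2)$. It also minimizes the nonnegative function $I(X;Y_1)-\rho I(X;Y_2)$, which vanishes there. Both functions are differentiable at the interior point $p$, so $p$ is stationary for $I(X;Y_1)$. By concavity $C_1=I_1=\rho C_2$, and the model is critical, a contradiction.

*Counting the rounds:* Let $r=(1-\epsilon)r^*$, $V_j=V(z_j)$ and $U_j=U(z_j)$, where $0=z_0\le\dots\le z_t=1$. Conditions (2) and (4) hold, and (3) becomes
$$(1-\epsilon)[H_1z_{j-1}+h(z_{j-1})]\le H_1z_j+g(z_j).$$
Let $\mu=\min_z[H_1z+h(z)]>0$, and let $M\ge\gamma$ be a Lipschitz constant of $g$. By (15), it suffices that
$$M(z_j-z_{j-1})\le\epsilon\mu+\gamma z_{j-1}(1-z_{j-1}).$$

Take the largest permitted steps, stopping at $1$. For small $\epsilon$, the first step reaches $\epsilon\mu/M$. While $z\le1/2$, each step multiplies $z$ by at least $1+\gamma/(2M)$. After that, each step multiplies $1-z$ by at most $1-\gamma/(2M)$. Once $1-z\le\epsilon\mu/M$, one more step finishes. Thus $O(\log(1/\epsilon))$ rounds achieve $(1-\epsilon)r^*$, which proves exponential convergence. $\blacksquare$

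## Appendix D. Proof of Theorem 3: Binning by Binary Digits

Fix an input distribution attaining (1) and a rate $r<r^*$, and let $m=\lceil rn\rceil$. Choose $\lambda>1$ with $\lambda r<r^*$, and an integer $d$ with $\lambda(1-2^{-d})>1$.

A *digit* is a pair $\nu=(w,i)$, where $w$ is one of the $G$ values of $\lfloor\log H_k\rfloor$ and $0\le i\le d$. Its size is $h_\nu=2^{w-i}$. Truncating the binary expansion of $H_k$ gives a set $\mathcal D_k$ of digits, all with $w=\lfloor\log H_k\rfloor$, such that
$$(1-2^{-d})H_k\le\sum_{\nu\in\mathcal D_k}h_\nu\le H_k. \tag{16}$$
Put $\Gamma=\sum_{i\ge0}2^{-i/2}=2+\sqrt2$ and $\sigma_\nu=\lceil t2^{-i/2}/\Gamma\rceil$. Let $\mathcal Z=\prod_\nu\{1,\dots,\sigma_\nu\}$, with unit vectors $\mathbf e_\nu$.

*Source code generation:* There is one source block of length $m$ for each $z\in\mathcal Z$. For each digit $\nu$, it receives an independent random bin index $W_\nu(z)$ of $\lceil\lambda mh_\nu\rceil$ bits. By (16) and the Slepian–Wolf theorem, $T_k$ can recover the block from the indices with $\nu\in\mathcal D_k$.

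*Channel code generation and encoding:* There is one channel block of length $n$ for each $y\in\mathcal Z$. It carries an i.i.d. random codeword indexed by the tuple
$$\big(W_\nu(y-\mathbf e_\nu):y_\nu\ge2\big).$$
Once the entries with $\nu\notin\mathcal D_k$ are known, $T_k$ can decode the rest, because their rate is asymptotically at most $\lambda rH_k<I(X;Y_k)$.

The indices $W_\nu(z)$ with $z_\nu=\sigma_\nu$ remain to be sent. Each gets its own random codeword of length $\lceil2^{-i}n\rceil$, where $\nu=(w,i)$. Its rate tends to $\lambda r2^w$. Every $T_k$ with $\nu\in\mathcal D_k$ has $2^w\le H_k$ and can therefore decode it.

*Decoding:* Receiver $T_k$ processes the source blocks in decreasing order of the level $\phi(z)=\sum_{\nu\in\mathcal D_k}z_\nu$, one level per round. For $\nu\in\mathcal D_k$, the index $W_\nu(z)$ lies either in its own codeword or in channel block $z+\mathbf e_\nu$. In that block, an entry with $\nu'\notin\mathcal D_k$ belongs to source block $z+\mathbf e_\nu-\mathbf e_{\nu'}$. This source block has level $\phi(z)+1$ and has already been recovered.

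The channel decoder can thus deliver all the indices needed on the current level. The source decoder recovers those blocks and returns all their bin indices, or the whole source in the last round. The number of decoding steps does not depend on $n$, so the total error probability vanishes.

*Rounds and rate:* Since $\sum_{\nu\in\mathcal D_k}(\sigma_\nu-1)<t$, there are at most $t$ levels. The extra codewords increase the number of channel uses by a fraction tending to
$$\sum_{\nu=(w,i)}\frac{2^{-i}}{\sigma_\nu}\le\frac{G\Gamma^2}{t}<\frac{12G}{t}.$$
Letting $r\uparrow r^*$ completes the proof. $\blacksquare$

## Appendix E. Proof of Theorem 4: Staggered Binning and Forward Decoding

We may assume $r_{\rm DF}>0$. Fix $\lambda<1$ and $r<\lambda r_{\rm DF}$, and let $m=\lceil rn\rceil$. We send $t$ source blocks of length $m$ in $t+J-1$ channel blocks of length $n$.

For $0\le l<i\le N$, put $c_{i,l}=I(X_l;Y_i|X_{l+1},\dots,X_N)$. By the chain rule,
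$$\sum_{l<i}c_{i,l}\ge r_{\rm DF}H_i. \tag{17}$$
For each layer $l$, sort the $N-l$ numbers $c_{i,l}$ as $\gamma_{l,1}\le\dots\le\gamma_{l,N-l}$, and put $\gamma_{l,0}=0$. Let $s(i,l)$ be the rank of $c_{i,l}$, with ties broken arbitrarily.

*Source code generation:* Layer $l$ has slots $(l,s)$, $1\le s\le N-l$, of $\lfloor\lambda n(\gamma_{l,s}-\gamma_{l,s-1})\rfloor$ bits. There are $J$ slots in total. Number them in lexicographic order by $d(l,s)\in\{0,\dots,J-1\}$. Each source block $b$ receives an independent random bin index $W_{l,s}(b)$ for each slot.

*Channel code generation:* Use independent codebooks in different channel blocks. Draw one sequence $x_N^n$ i.i.d. from $p(x_N)$, known to all terminals. For $l=N-1,\dots,0$, and for each content of the slots in layers $l,\dots,N-1$, draw $x_l^n$ from $p(x_l|x_{l+1},\dots,x_N)$, superposed on the words of the higher layers.

*Encoding:* In channel block $\beta$, slot $(l,s)$ carries $W_{l,s}(\beta-d(l,s))$, or zeros if there is no such source block. Terminal $T_l$ sends $x_l^n$.

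*Decoding:* Let $d_i$ be the number of slots in layers $0,\dots,i-1$. Terminal $T_i$ holds round $b$ at the end of channel block $b+d_i-1$. At that time its channel decoder knows all bin indices of the source blocks before $b$.

For each $l<i$ and $s\le s(i,l)$, it examines channel block $b+d(l,s)$, which it has already received. In that block, all slots after $(l,s)$ carry indices of earlier source blocks and are known. So the words $x_{l+1}^n,\dots,x_N^n$ are known, and the unknown part of layer $l$ has rate at most $\lambda\gamma_{l,s}\le\lambda c_{i,l}$. By the packing lemma, the channel decoder recovers this part while treating the lower layers as noise. In particular it finds $W_{l,s}(b)$.

By (17), the indices collected in this way contain at least $\lambda nr_{\rm DF}H_i-O(1)$ bits, which exceeds $mH_i$ by a positive multiple of $n$. They are passed to the source decoder as one message. By the Slepian–Wolf theorem it recovers block $b$. It returns all bin indices of that block, and in round $t$ it returns the whole source, which determines them.

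*Causality and error probability:* A relay $T_i$, $i<N$, first needs block $b$ in channel block $b+d_i$, immediately after its round $b$. Hence the scheme is causal. Since $d_i\le J$, the delay is as claimed.

Until the first wrong decision, the network behaves exactly as if every terminal used the nominal values. In that system each of the finitely many decoding steps fails with vanishing probability, so a union bound gives $P_e\to0$. Letting $\lambda\uparrow1$ and $r\uparrow r_{\rm DF}$ proves the theorem. $\blacksquare$
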